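# THE CHEN–QIN TEST AT EXPONENTIALLY SMALL LEVELS, WITH APPLICATIONS TO GENE-SET TESTING

Claude

*Autonomous unpublished manuscript*

We calibrate the two-sample statistic of Chen and Qin with vanishing *relative* error at exponentially small significance levels. Only finitely many moments are assumed, and the dimension, the covariance matrices and the mean difference are arbitrary. With six moments the calibration is accurate down to levels $\exp\{-o(n^{1/3})\}$, and this range is sharp. Giving a few observations negative weights changes the statistic by an arbitrarily small fraction of its standard deviation and removes the $n^{1/3}$ barrier. The range becomes $\exp\{-o(n^{1/2-1/r})\}$ with $r$ moments, and $\exp\{-o(n^{1/2})\}$ with four moments and bounded effective dimension. The normal limit theorem of Chen and Qin is a corollary.

**1. Introduction.** A gene-set study applies a two-sample test to thousands of groups of variables. Some groups are small, others far exceed the number of subjects, and the variables in a group may be strongly correlated. After a multiplicity correction, each test is run at a very small level. This calls for a small relative error in a tail probability, which a central limit theorem does not supply.

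Take two independent i.i.d. samples in $R^p$, with sizes $n_k$, means $\mu_k$ and covariances $\Sigma_k$, $k=1,2$. Put $n=\min(n_1,n_2)$, $N=n_1+n_2$ and $\Delta=\mu_1-\mu_2$. The problem is to test

$$H_0:\Delta=0\quad\text{versus}\quad H_1:\Delta\ne0.\tag{1.1}$$

Building on Bai and Saranadasa (1996), Chen and Qin (2010) introduce an unbiased estimator $T_n$ of $|\Delta|^2$. Their Theorem 1 gives its asymptotic normality under a factor model, balanced samples, a trace condition on the covariances and one of two conditions on $\Delta$. Wang and Xu (2022) remove the trace condition, find all null limits under a fourth-moment assumption and give a consistent randomization test. They also allow nonidentical distributions. Related approximations are due to Xu, Zhang and Wu (2014) and Huang et al. (2023). Cai and Hu (2026) approximate the maximum of $q$ degenerate $U$-statistics in Lévy distance, allowing $\log q=o(n^{1/10})$ under exponential tail conditions. All these results concern absolute errors.

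Relative errors under finitely many moments are known for other statistics. For Student's statistic the range is $\log(1/\alpha)=o(n^{1/3})$; see Jing, Shao and Wang (2003), and Fan, Hall and Yao (2007) for its use in multiple testing. Liu and Shao (2013) and Liu et al. (2026) treat Hotelling's statistic, which is undefined when $p>N$. Chernozhukov and Chetverikov (2026) and Wu et al. (2026) treat coordinatewise maxima of self-normalized sums and of nondegenerate $U$-statistics.

We prove a relative error bound for $T_n$ that is uniform in $p$, $\Sigma_1$, $\Sigma_2$ and $\Delta$. It also covers weighted versions of $T_n$, for which it goes beyond the range $o(n^{1/3})$ without assuming symmetry or estimating skewness.

Section 2 defines the statistic and its calibration. Section 3 states the results, Section 4 applies them to gene-sets, and Section 5 contains the proofs.

**2. Test statistic.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. List the pooled observations as $X_1,\dots,X_N$. Let $\mathcal N_k$ be the index set of sample $k$, let $k(i)$ be the sample containing $i$, and put $\nu_i=n_{k(i)}$. Define

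$$\rho_{il}=\sum_{j\in\mathcal N_l,\ j\ne i}X_i'X_j,\qquad \bar\rho_{kl}=\sum_{i\in\mathcal N_k}\rho_{il}.$$

The Chen–Qin statistic is

$$T_n=\frac{\bar\rho_{11}}{n_1(n_1-1)}+\frac{\bar\rho_{22}}{n_2(n_2-1)}-\frac{2\bar\rho_{12}}{n_1n_2}.$$

We center the inner products, using within each sample the $U$-centering of Székely and Rizzo (2014). For $i\in\mathcal N_k$ and $l\ne k$, set

$$f_{ik}=\frac{\rho_{ik}}{n_k-2}-\frac{\bar\rho_{kk}}{2(n_k-1)(n_k-2)},\qquad f_{il}=\frac{\rho_{il}}{n_l}-\frac{\bar\rho_{kl}}{2n_1n_2}.$$

For all $i,j$, let $M_{ij}=X_i'X_j-f_{i,k(j)}-f_{j,k(i)}$. Substitution shows that $M$ is unchanged when either sample is translated.

Choose nonrandom weights such that, for some constant $B$,

$$\sum_{i\in\mathcal N_1}a_i=1,\qquad\sum_{i\in\mathcal N_2}a_i=-1,\qquad1\le\nu_i|a_i|\le B.\tag{2.1}$$

Define

$$T_a=\Big|\sum_ia_iX_i\Big|^2-\sum_ia_i^2M_{ii},\qquad \hat A_{ij}=a_ia_jM_{ij}1\{i\ne j\}.$$

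The *equal weights* $a_i=\pm1/\nu_i$ give $T_a=T_n$ exactly.

Let $g\sim N(0,I_N)$ be independent of the data, and let $P_g$ and $E_g$ integrate over $g$ only. The $P$-value is

$$\hat p=P_g(g'\hat Ag\ge T_a).$$

It is the tail of a weighted sum of chi-squares whose weights are the eigenvalues of $\hat A$. This is the wild bootstrap of Dehling and Mikosch (1994), which Zhang, Yao and Shao (2018) combined with $U$-centering in another testing problem.

We also use *skewness-free weights*. Fix $s\ge4$ with $s^3\le n$, and put

$$m_k=\lceil n_k/s^3\rceil,\qquad s_k=\{(n_k-m_k)/m_k\}^{1/3}.$$

In sample $k$, take $a_i$ proportional to $-s_k$ for $m_k$ prespecified observations and to $1$ for the others, normalized as in (2.1). Then (2.1) holds with $B=2s$, and

$$\sum_{i\in\mathcal N_k}a_i^3=0,\qquad n_k\sum_{i\in\mathcal N_k}a_i^2=1+O(1/s).\tag{2.2}$$

The use of signed weights to cancel third moments in the scalar central limit theorem appears in Klartag and Sodin (2012).

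**3. Main results.** Our only distributional assumption is that, for some $r\ge3$ and $K<\infty$,

$$E|x'(X_i-\mu_{k(i)})|^r\le K^r(x'\Sigma_{k(i)}x)^{r/2}\quad\text{for all }x\in R^p\text{ and all }i.\tag{3.1}$$

The model of Chen and Qin and Assumption 2 of Wang and Xu each imply (3.1) with $r=4$. The former implies it with $r=8$ if the factors have bounded eighth moments.

Put $Y_i=a_i(X_i-\mu_{k(i)})$ and $\Psi=\sum_i\operatorname{Var}(Y_i)$, and suppose $\Psi\ne0$. The effective dimension is $d=\operatorname{tr}(\Psi^2)/\|\Psi\|^2$. Let $\vartheta$ be the least number such that

$$\Big|\sum_iE(x'Y_i)^3\Big|\le\vartheta\,(x'\Psi x)^{3/2}\quad\text{for all }x.$$

We always have $\vartheta\le2K^3B^3n^{-1/2}$. For skewness-free weights, $\vartheta=0$ whatever the two distributions are.

To cover alternatives, let $u=(\Delta'Y_i)_{i\le N}$ and

$$\hat P=P_g\big(g'\hat Ag+2u'g\ge T_a-|\Delta|^2\big).$$

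Like the standardized statistic in the theorem of Chen and Qin, $\hat P$ involves the true parameters. Under $H_0$ it equals $\hat p$.

THEOREM 1. *Assume (2.1) and (3.1). For $0<\alpha\le1$, put $\ell=\log(N/\alpha)$ and*

$$\eta=\frac{\ell\min(d,\ell)}{n^{1-2/r}}+\frac{\ell^2}{n}+\vartheta\ell^{3/2}.$$

*There are $c,C>0$, depending only on $r,K,B$, such that $\eta\le c$ implies*

$$\left|\frac{P(\hat P\le\alpha)}{\alpha}-1\right|\le C\eta^{1/20}.$$

Thus the relative error vanishes when $\ell$ is of smaller order than the following quantities.

| Weights | Arbitrary covariances | Bounded $d$ |
|---|---|---|
| Equal ($T_n$ itself) | $\min(n^{1/2-1/r},n^{1/3})$ | $n^{1/3}$ |
| Skewness-free | $n^{1/2-1/r}$ | $\min(n^{1-2/r},n^{1/2})$ |

The next theorem bounds the cost of the weights, recovers the normal limit and gives the power at small levels.

THEOREM 2. *Assume (2.1) and (3.1).*

(a) *We have $E(T_a)=|\Delta|^2$. For skewness-free weights, $E(T_a-T_n)^2\le C_0s^{-1}\operatorname{Var}(T_n)$ with an absolute constant $C_0$.*

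(b) *Take equal weights. If $n\to\infty$, $\log N=o(n^{1/6})$ and $\|\Psi\|^2=o\{\operatorname{Var}(T_n)\}$, then*

$$\hat P=1-\Phi\left(\frac{T_n-|\Delta|^2}{\sqrt{\operatorname{Var}(T_n)}}\right)+o_p(1).$$

*Consequently, $(T_n-|\Delta|^2)/\sqrt{\operatorname{Var}(T_n)}\to N(0,1)$ in distribution.*

(c) *If $\eta\le c$ and $|\Delta|^2\ge C[\{\ell\operatorname{tr}(\Psi^2)\}^{1/2}+\ell\|\Psi\|]$, then $P(\hat p\le\alpha)\ge1-C(\eta^{1/5}+\ell^{-1})$.*

The assumptions of Theorem 1 of Chen and Qin imply those of part (b), so their theorem follows under both of their conditions on $\Delta$.

The second row of the table holds for every fixed $s$, and hence also when $s\to\infty$ slowly enough. By part (a), it is then attained by a statistic equal to $T_n+o_p\{\sqrt{\operatorname{Var}(T_n)}\}$ for every covariance structure.

Neither the weights nor the data-dependent critical value can be omitted.

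THEOREM 3. *Let $n_1=n_2=n\to\infty$ and take equal weights.*

(a) *Let $p=1$. Suppose the observations of the first sample and the negatives of those of the second share a two-point law with mean 0, variance 1 and third moment $\kappa$. For fixed $x>0$ and $\alpha=2\{1-\Phi(xN^{1/6})\}$,*

$$P(\hat p\le\alpha)/\alpha\to\cosh(\kappa x^3/3).$$

(b) *Let $p=n$. If all coordinates are independent $t_9$ variables, then $P(T_n>n^3)\ge cn^{-54}$ for large $n$. For centered Gaussian data with the same covariances, $P(T_n>n^3)\le e^{-n}$.*

Both laws in part (b) satisfy the assumptions of Chen and Qin. So no critical value computed from the true covariances has uniformly vanishing relative error, even at the polynomial level $n^{-55}$.

We do not know whether the factor $\min(d,\ell)$ can be removed from Theorem 1. We make no claim that the exponent $1/20$ is optimal.

**4. Gene-set testing.** Consider $q$ prespecified sets of coordinates, of arbitrary sizes and overlaps, none with identically zero covariance. Condition (3.1) passes to subvectors with the same $K$. Suppose that one of the following holds:

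- $r=6$, the weights are equal and $\log(Nq)=o(n^{1/3})$;
- the weights are skewness-free, with $s$ fixed, and $\log(Nq)=o(n^{1/2-1/r})$.

Fix $\alpha_0\in(0,1)$ and let $q_0$ be the number of true null hypotheses. By Theorem 1, testing each set at level $\alpha_0/q$ produces $\{1+o(1)\}\alpha_0q_0/q$ false rejections on average. The family-wise error rate is therefore at most $\alpha_0+o(1)$.

The procedure of Benjamini and Yekutieli (2001) also has false discovery rate at most $\alpha_0+o(1)$. To see this, put $t=\alpha_0/(q\sum_{j\le q}j^{-1})$. If there are $R\ge1$ rejections, a true null contributes

$$\frac{1\{\hat p\le Rt\}}R\le\sum_{j\ge1}\frac{1\{\hat p\le\min(j,q)t\}}{j(j+1)}$$

to the false discovery proportion. The right side has expectation $\{1+o(1)\}\alpha_0/q$.

**5. Technical details.** Up to centering terms, $T_a-|\Delta|^2$ is the bootstrap polynomial evaluated at the vector $\mathbf 1$. Evaluated at an independent Gaussian vector instead, it would have an exactly uniform $P$-value. We interpolate between the two vectors on an event that excludes large observations. Large observations are then absorbed, one or two at a time, into the mean difference. A similar removal is used for self-normalized sums by Jing, Shao and Wang (2003). The interpolation is a multiplicative form of Lindeberg's method, whose additive form is applied to $T_n$ by Wang and Xu (2022).

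5.1. *Conventions and concentration.* Constants depend only on $r,K,B$, and $\eta$ is assumed sufficiently small. Put

$$\delta=\eta^{1/10},\qquad\gamma=e^{-2\ell},\qquad\pi_i=\delta^2/\nu_i,\qquad|x|_\Psi^2=x'\Psi x.$$

Then $\sum_i\pi_i=2\delta^2$, $\delta\ge1/N\ge e^{-\ell}$, $\gamma\le\delta\alpha$, and

$$\ell/\sqrt n\le\delta^5,\qquad\{\ell\min(d,\ell)/(\delta^4\nu_i)\}^{r/2}\le\pi_i.\tag{5.1}$$

An event is *negligible* if, for any fixed $L$, its probability is at most $e^{-L\ell}$ once the constants in its description are suitably chosen and $\eta$ is small enough. Only finitely many values of $L$ are used. A union of $e^{O(\ell)}$ such events is negligible, and we recall that $N\le e^\ell$.

For a fixed matrix $D$, (3.1) and Minkowski's inequality give

$$(E|DY_i|^r)^{2/r}\le K^2E|DY_i|^2\le C\operatorname{tr}(D\Psi D')/\nu_i.\tag{5.2}$$

We use two Gaussian facts. First, for symmetric $D$ and $t\ge1$, with probability at least $1-e^{-t}$,

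$$|g'Dg-\operatorname{tr}D+x'g|\le C\{\sqrt t(\|D\|_F+|x|)+t\|D\|\}.\tag{5.3}$$

Second, if $W$ is a quadratic polynomial in $g$ whose matrix has an eigenvalue $\lambda\ge0$, then

$$P(W>t+z\lambda)\ge P(\chi_1^2>z)P(W>t),\qquad z\ge0.\tag{5.4}$$

For $W=\lambda\chi_1^2$ this follows from log-convexity of the $\chi_1^2$ survival function on $[0,\infty)$. In general, $W$ is distributed as $\lambda\chi_1^2$ plus an independent variable, because a noncentral $\chi_1^2$ is a central one plus an independent Poisson sum of $\chi_2^2$ variables.

A *multiplier vector* $w$ is independent of the data and has independent coordinates, each either standard normal or a constant bounded by $C$.

LEMMA 1. *Fix an index set $I'$, a matrix $D$, a multiplier vector $w$ and $b>0$. Put $z_j=DY_j$, $V=D\Psi D'$ and $\hat V=\sum_{I'}z_jz_j'$. The following hold outside a negligible event.*

(a) *If $\max_{I'}|z_j|^2\le b^2/\ell$, then*

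$$\operatorname{tr}\hat V\le C(\operatorname{tr}V+b^2),\qquad\|\hat V\|\le C(\|V\|+b^2),$$

$$\Big|\sum_{I'}w_jz_j\Big|^2\le C\{\operatorname{tr}V+\ell(\|V\|+b^2)\}.$$

(b) *If $I'$ contains at least a fifth of each sample, then $\operatorname{tr}\hat V\ge c\operatorname{tr}V$. If also the $z_j$ are scalar and $w$ is nonrandom, then $|\sum_{I'}w_jz_j|^2\le C\ell\sum_{I'}z_j^2$.*

PROOF. (a) Let $\tilde z_j=z_j1\{|z_j|^2\le b^2/\ell\}$ and $Z=\ell b^{-2}\sum\tilde z_j\tilde z_j'$. For a sum of independent symmetric matrices with spectra in $[0,1]$, we have $E\operatorname{tr}e^Z\le\operatorname{tr}e^{(e-1)EZ}$ [Tropp (2012), Lemmas 3.4 and 5.8]. Subtracting the dimension from both sides gives

$$E(e^{\|Z\|}-1)\le2\operatorname{tr}(EZ)e^{2\|EZ\|}\le2Ne^{2\|EZ\|}.$$

Markov's inequality yields the norm bound. The scalar case yields the trace bound.

By (5.3), these two bounds control the part of $\sum w_jz_j$ with Gaussian multipliers. For the remaining part we may assume $\sum P(z_j\ne\tilde z_j)\le L\ell$, since otherwise the hypothesis has probability at most $e^{-L\ell}$. Cauchy–Schwarz then gives $|\sum w_jE\tilde z_j|\le C(\ell\|V\|)^{1/2}$.

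By the inequality of Talagrand (1996), a sum of independent centered vectors of norm at most $b_0$, with total covariance $V_0$, has norm at most

$$C\{(\operatorname{tr}V_0)^{1/2}+(t\|V_0\|)^{1/2}+tb_0\}$$

with probability at least $1-e^{-t}$, for $t\ge1$. Apply this to $w_j(\tilde z_j-E\tilde z_j)$ with $t=L\ell$.

(b) By (5.2) and the Paley–Zygmund inequality, $P(|z_j|^2\ge E|z_j|^2/2)\ge c$. A binomial bound in each sample gives the first claim with probability at least $1-2e^{-cn}$.

For the second claim we use a standard symmetrization. Put $x_j=w_jz_j$ and $\sigma^2=\sum Ex_j^2\le CV$. An independent copy $x^*$ satisfies $|\sum x_j^*|\le2\sigma$ and $|x^*|\le2\sigma$ with probability at least $1/2$. Hoeffding's inequality for the signs of $x_j-x_j^*$ therefore gives

$$P\Big\{\Big|\sum x_j\Big|>t(4\sigma+|x|)\Big\}\le4e^{-t^2/2},\qquad t\ge1.$$

Combine this with the first claim. □

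5.2. *Samples without large observations.* Fix a vector $v\in R^p$ and an index set $I$ containing at least half of each sample. All bounds below are uniform in $I$ and $v$.

Let $A_{ij}=Y_i'Y_j1\{i\ne j\}$, let $A_I$ be its restriction to $I$, and put $y=(v'Y_i)_{i\in I}$. Define

$$U(w)=w'A_Iw+2y'w,\qquad G(t)=P_g\{U(g)>t\},\qquad\bar G=G+\gamma,$$

$$\tau^2=\|\Psi\|^2+\{\operatorname{tr}(\Psi^2)+|v|_\Psi^2\}/\ell,\qquad\epsilon=\delta^2\tau.$$

Call $\{i\}\subset I$ *large* if $\ell|Y_i|_\Psi^2+(v'Y_i)^2>\epsilon^2$. Call a pair $\{i,j\}\subset I$ *large* if $|Y_i'Y_j|>\epsilon/\ell$. Let $\mathcal E=\mathcal E(I,v)$ be the event that there is no large set, and put $\mathcal E_i=\mathcal E(I\setminus\{i\},v)$.

Since $\operatorname{tr}(\Psi^2)\le\min(d,\ell)\tau^2$, (5.1) and (5.2) show that $\{i\}$ and $\{i,j\}$ are large with probabilities at most $C\pi_i$ and $C\pi_i\pi_j$. Hence

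$$E(\text{number of large sets})\le C\delta^2.\tag{5.5}$$

Write $S(w)=2(v+\sum_{j\in I}w_jY_j)$, and let $S_i(w)$ omit the term $j=i$.

LEMMA 2. *For a multiplier vector $w$, the following hold outside a negligible event.*

(a) *On $\mathcal E_i$, $|S_i(w)|_\Psi\le C\sqrt\ell\,\tau$. On $\mathcal E$, $|S(w)|_\Psi\le C\sqrt\ell\,\tau$ and $|Y_i'S_i(w)|\le C\epsilon$ for all $i\in I$.*

(b) *On $\mathcal E$,*

$$\|A_I\|\le C\tau,\qquad\|A_I\|_F+|A_Iw|\le C\sqrt\ell\,\tau,\qquad|y'w|\le C\ell\tau.$$

(c) *On $\mathcal E$,*

$$\lambda_{\min}(A_I)\ge-C\delta\tau,\qquad\lambda_{\max}(A_I)\ge c\|\Psi\|-C\delta\tau,$$

$$\|A_I\|_F^2+|y|^2\ge c\{\operatorname{tr}(\Psi^2)+|v|_\Psi^2\}.$$

PROOF. The bounds on $S$ and $S_i$ follow from Lemma 1(a) with $D=\Psi^{1/2}$ and $b=\epsilon$. For $Y_i'S_i$, condition on $Y_i$ and take $D=Y_i'$ and $b^2=\epsilon^2/\ell$. For $y'w$, take $D=v'$ and $b^2=\ell\epsilon^2$.

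Let $\Pi_0$ be the spectral projection of $\Psi$ for the eigenvalues exceeding $\delta\tau$. For $\Pi\in\{I_p,I_p-\Pi_0\}$, let $A^\Pi$ have entries $Y_i'\Pi Y_j1\{i\ne j\}$, $i,j\in I$. On $\mathcal E$ we have $|\Pi_0Y_i|^2\le\epsilon/\ell$, so these entries are bounded by $2\epsilon/\ell$.

Fix $I'\subset I$ and apply Lemma 1(a) three times.

1. Given $Y_i$, take $D=Y_i'\Pi$ and $b^2=4\epsilon^2/\ell$. Every row of $A^\Pi$ has squared norm at most $C\epsilon^2/\ell$.
2. Take $D=\Psi^{1/2}\Pi$ and $b=\epsilon$. The matrix $(Y_i'\Pi\Psi Y_j)_{i,j\in I'}$ has trace at most $C\ell\tau^2$ and norm at most $C(\|\Pi\Psi\|^2+\epsilon^2)$.
3. Given $(Y_i)_{i\in I'}$, let $D$ have rows $Y_i'\Pi$, take $b=C\epsilon$ and sum over $I\setminus I'$. The block of $A^\Pi$ on $I'\times(I\setminus I')$ has norm at most $C(\|\Pi\Psi\|+\epsilon)$. Its Frobenius norm and the norm of its product with $w$ are at most $C\sqrt\ell\,\tau$.

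Label the indices by distinct binary vectors of length $\lceil\log_2N\rceil$. The parity checks define at most $2N$ bipartitions of $I$, and each pair is separated by exactly half of them. Thus $A^\Pi$ is twice the average of its off-diagonal block parts over these bipartitions. This proves (b), and it gives $\|A^{I_p-\Pi_0}\|\le C\delta\tau$.

Consequently, $A_I$ is within $C\delta\tau$ in norm of the positive semidefinite matrix $(Y_i'\Pi_0Y_j)_{i,j\in I}$. If $\Pi_0\ne0$, Lemma 1(b) applied to the top eigenvector of $\Psi$ shows that this matrix has norm at least $c\|\Psi\|$. If $\Pi_0=0$, then $\|\Psi\|\le\delta\tau$. The eigenvalue bounds follow.

Finally, split $I$ into two sets, each containing a fifth of each sample. Lemma 1(b), used in steps 2 and 3 with $\Pi=I_p$, gives $\|A_I\|_F^2\ge c\operatorname{tr}(\Psi^2)$. It also gives $|y|^2\ge c|v|_\Psi^2$. □

LEMMA 3. *On $\mathcal E$, outside a negligible event, $U$ is nonconstant and the following hold.*

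(a) *For all real $t$ and all $z\ge\delta$,*

$$\bar G(t-z\tau)\le e^{C(z+\sqrt z)}\bar G(t).$$

(b) *Let $\zeta,W_0,W_2$ be functions of $g$, with $\zeta\sim N(0,I_2)$ independent of $W_0$, and put $W_1=U(g)$. Suppose that*

$$P_g\{|W_j-W_0|>\epsilon(1+|\zeta|)\}\le\delta\gamma,\qquad j=1,2.$$

*Then $\gamma+P_g(W_j>t)=\{1+O(\sqrt\delta)\}\bar G(t)$ for $j=0,2$, uniformly in $t$.*

PROOF. By Lemma 2(c), $\sigma^2:=\|A_I\|_F^2+|y|^2>0$, so $U$ is nonconstant.

(a) Fix a small constant $c_1$. If $\lambda_{\max}(A_I)\ge c_1\tau$, use (5.4).

Otherwise Lemma 2(c) gives $\|A_I\|\le c_1\tau$ and $\|\Psi\|\le\tau/2$. Hence $\sigma\ge c\sqrt\ell\,\tau$, with $c$ independent of $c_1$. For small $c_1$, Gaussian concentration shows that $|\nabla U(g)|=2|A_Ig+y|\ge\sigma$ with probability at least $1-e^{-4\ell}$.

Let $\varphi$ equal 0 below $t-\delta\tau$, equal 1 above $t$, and be linear in between. Since $\operatorname{tr}A_I=0$, integration by parts gives

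$$E_g\{\varphi'(U)|\nabla U|^2\}=2E_g\{\varphi(U)(g'A_Ig+y'g)\}.$$

By (5.3), the right side is at most $C\sqrt\ell\,\sigma\bar G(t-\delta\tau)$. Therefore

$$\bar G(t-\delta\tau)-\bar G(t)\le e^{-4\ell}+C\delta\bar G(t-\delta\tau)\le C'\delta\bar G(t-\delta\tau).$$

Iteration proves (a).

(b) Let $G_j$ be the tail function of $W_j$. The event $1+|\zeta|\le1/\delta$ has probability at least $1-\delta$. By independence, for $j=1,2$,

$$(1-\delta)G_0(t+\delta\tau)-\delta\gamma\le G_j(t)\le E_gG_0\{t-\epsilon(1+|\zeta|)\}+\delta\gamma.$$

The left inequality with $j=1$, together with (a), gives $\gamma+G_0\le(1+C\sqrt\delta)\bar G$.

By (a) again, the event $1+|\zeta|>1/\delta$ contributes at most $C\delta\bar G(t)$ to the expectation. Thus $G_j(t)\le G_0(t-\delta\tau)+C\delta\bar G(t)$. Taking $j=1$ gives $\gamma+G_0\ge(1-C\sqrt\delta)\bar G$. The two bounds with $j=2$ complete the proof. □

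5.3. *Replacing the multipliers.*

LEMMA 4. *Uniformly in $\beta>0$,*

$$P[\mathcal E,\ G\{U(\mathbf 1)\}\le\beta]=\{1+O(\sqrt\delta)\}\min(\beta,1)+O(\gamma).$$

PROOF. *Step 1: smoothing.* Rescale so that $\tau=1$, and hence $\epsilon=\delta^2$. Put

$$h(x)=\frac1{1+e^{-x}},\qquad\psi(x)=\frac1{1+x^{1/\delta}},\qquad\phi(x)=\psi(e^x/\beta),$$

$$H(t)=\gamma+E_gh\Big(\frac{U(g)-t}\delta\Big),\qquad F(t)=\phi\{\log H(t)\}.$$

For each fixed $k$, we have $|h^{(k)}|\le Ch$ and $|\phi^{(k)}|\le C\delta^{-k}\phi$. Hence

$$|H^{(k)}|\le C\delta^{-k}H,\qquad|F^{(k)}|\le C\epsilon^{-k}F.\tag{5.6}$$

Let the $w_j$ be independent of each other and of everything else. Each equals 1 with probability $\theta$ and is otherwise standard normal. Set $m(\theta)=E[1_{\mathcal E}F\{U(w)\}]$. We claim that

$$|m'(\theta)|\le C\delta^2m(\theta)+Ce^{-4\ell}.\tag{5.7}$$

A subscript $i$ on a function will mean that $Y_i$ is set to zero. Put

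$$t_i=U_i(w),\qquad\xi=Y_i'S_i(w),\qquad\xi_g=Y_i'S_i(g).$$

Then $U(w)=t_i+w_i\xi$. With an independent standard normal $Z$,

$$m'(\theta)=\sum_{i\in I}E(1_{\mathcal E}D_i),\qquad D_i=F(t_i+\xi)-E_ZF(t_i+Z\xi).$$

In estimating this sum we may assume that Lemma 2(a) holds for $w$. By Markov's inequality, we may also assume that it holds for $g$ outside a set of $P_g$-probability $e^{-L\ell}$. Indeed, on $\mathcal E_i$, after any untruncated $Y_i$ or copy of it is integrated out, the terms of the expansions below are bounded by $e^{C\ell}$ times a fixed power of $1+|w|+|g|$. Here $C$ does not depend on $L$. By Cauchy–Schwarz, negligible events contribute $O(e^{-4\ell})$ in total when $L$ is large. We omit these contributions in Steps 2–4.

*Step 2: expansion.* Abbreviate $F_i(t_i)$ to $F_i$ and $H_i(t_i)$ to $H_i$. Put $\bar r=\min(r,4)$ and

$$\langle W\rangle=H_i^{-1}E_g\Big[W\,h\Big(\frac{U_i(g)-t_i}\delta\Big)\Big],\qquad R^{\bar r}=|\xi/\epsilon|^{\bar r}+\langle|\xi_g/\epsilon|^{\bar r}\rangle.$$

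Note that $\langle1\rangle\le1$, and that $R\le C$ on $\mathcal E$.

Let $E_i$ integrate over $Y_i$, and put $\omega_i=\{\ell/(\delta^4\nu_i)\}^{1/2}$. By (5.1), (5.2) and Lemma 2(a), on $\mathcal E_i$,

$$E_iR^{\bar r}\le C\omega_i^{\bar r},\qquad\omega_i^4\le\omega_i^{\bar r}\le\pi_i.\tag{5.8}$$

Since $U(g)=U_i(g)+g_i\xi_g$, we can expand in $g_i$. On $\mathcal E$, for $0\le k\le3$, this gives

$$H^{(k)}(t_i)-H_i^{(k)}(t_i)=Q^{(k)}(t_i)+O(\delta^{4-k}H_iR^{\bar r}),\tag{5.9}$$

where

$$Q(t)=\frac1{2\delta^2}E_g\Big[\xi_g^2h''\Big(\frac{U_i(g)-t}\delta\Big)\Big],\qquad|Q^{(k)}(t_i)|\le C\delta^{2-k}H_iR^2.$$

In particular, by (5.6),

$$ce^{-C|w_i|}F_i\le F\{U(w)\}\le Ce^{C|w_i|}F_i\quad\text{on }\mathcal E.\tag{5.10}$$

Define

$$\Gamma(t,x)=\frac1{2\delta^2}\frac\partial{\partial t}\left[\frac{\phi'\{\log H(t)\}}{H(t)}h''\Big(\frac{x-t}\delta\Big)\right].$$

By (5.6),

$$|\Gamma|+\epsilon|\partial_t\Gamma|+\epsilon|\partial_x\Gamma|\le C\epsilon^{-3}\frac{F(t)}{H(t)}h\Big(\frac{x-t}\delta\Big).\tag{5.11}$$

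Inserting (5.9) into $F=\phi(\log H)$ gives

$$F'(t_i)=F_i'(t_i)+E_g[\xi_g^2\Gamma_i\{t_i,U_i(g)\}]+O(\epsilon^{-1}F_iR^{\bar r}),$$

$$F'''(t_i)=F_i'''(t_i)+O(\epsilon^{-3}F_iR^2).$$

The quadratic Taylor terms in $D_i$ cancel, so

$$D_i=F'(t_i)\xi+\tfrac16F'''(t_i)\xi^3+O(F_i|\xi/\epsilon|^4).$$

Consequently, on $\mathcal E$,

$$D_i=F_i'(t_i)\xi+\mathcal C_i(Y_i)+O(F_iR^{\bar r}),\tag{5.12}$$

where $\mathcal C$ is the cubic form

$$\mathcal C(x)=\tfrac16F'''\{U(w)\}\{x'S(w)\}^3+x'S(w)\,E_g\big[\{x'S(g)\}^2\Gamma\{U(w),U(g)\}\big].$$

*Step 3: removing the restriction on $Y_i$.* Put $\chi_j=(\sqrt\ell\,|Y_j|_\Psi/\epsilon)^r$. Then $E\chi_j\le C\pi_j$. By (5.2), on $\mathcal E_i$,

$$E_i1_{\mathcal E^c}\le C\pi_i+C(\ell/\nu_i)^{r/2}\sum_{j\ne i}\chi_j\le C\pi_i\Big(1+\sum_{j\ne i}\chi_j\Big).$$

On $\mathcal E_i$ these $\chi_j$ are at most 1. Chernoff's inequality bounds their sum by $C\ell$ outside a negligible event, so we may assume $E_i1_{\mathcal E^c}\le1/2$. By (5.10),

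$$E(1_{\mathcal E_i}F_iW)\le CE[1_{\mathcal E}F\{U(w)\}W]$$

for $W=1$ and for $W=\chi_j$, $j\ne i$.

Next apply (5.10) at the index $j$. Independence gives

$$E[1_{\mathcal E}F\{U(w)\}\chi_j]\le CE(1_{\mathcal E_j}F_j)E\chi_j\le C\pi_jm.$$

Together with (5.8), these bounds yield

$$E(1_{\mathcal E_i}F_i)\le Cm,\qquad E\{1_{\mathcal E_i}F_i(R^{\bar r}+1_{\mathcal E^c})\}\le C\pi_im.\tag{5.13}$$

The first two terms in (5.12) are always bounded by $CF_i(1+R^{\bar r})$. In their expectations we may therefore replace $\mathcal E$ by $\mathcal E_i$, at cost $O(\pi_im)$.

The linear term then has mean zero, because $EY_i=0$. In the cubic term we may replace $Y_i$ by an independent copy $Y_i^*$. Let $E_*$ integrate over the copies. Since $E_*|\mathcal C_i(Y_i^*)|\le CF_i\omega_i^3$, (5.13) lets us return to $\mathcal E$. Thus

$$E(1_{\mathcal E}D_i)=E\{1_{\mathcal E}\mathcal C_i(Y_i^*)\}+O(\pi_im).$$

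*Step 4: summing the cubic terms.* We pass from $\mathcal C_i$ to $\mathcal C$ by four successive changes:

1. Replace $H_i$ by $H$.
2. Replace $t_i$ by $t_i+w_i\xi$.
3. Replace $U_i(g)$ by $U_i(g)+g_i\xi_g$.
4. Add $2w_iY_i$ to $S_i(w)$ and $2g_iY_i$ to $S_i(g)$.

The first is controlled by (5.9), and the next two by (5.6) and (5.11). In all four we use

$$E_*\prod_{k=1}^3|x_k'Y_i^*|\le C\nu_i^{-3/2}\prod_{k=1}^3|x_k|_\Psi.$$

With Lemma 2(a), we obtain on $\mathcal E$

$$E_*|\mathcal C(Y_i^*)-\mathcal C_i(Y_i^*)|\le Ce^{C|w_i|}F_i\,\omega_i^3\big(R+|Y_i|_\Psi/\sqrt\ell\big).$$

On $\mathcal E_i$ the last factor has $E_i$-mean at most $C\omega_i$. The change therefore costs $O(\omega_i^4m)=O(\pi_im)$.

The form $\mathcal C$ does not depend on $i$. By polarization,

$$\Big|\sum_{i\in I}E_*\prod_{k=1}^3x_k'Y_i^*\Big|\le C\vartheta_I\prod_{k=1}^3|x_k|_\Psi,\qquad\vartheta_I=\vartheta+|I^c|n^{-3/2}.$$

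We use the lemma only for $|I^c|\le6\ell$, and this restriction is part of its hypothesis. Then $\vartheta_I\ell^{3/2}\le C\eta$, so on $\mathcal E$

$$\Big|\sum_{i\in I}E_*\mathcal C(Y_i^*)\Big|\le C\vartheta_I\ell^{3/2}\epsilon^{-3}F\{U(w)\}\le C\delta^4F\{U(w)\}.$$

This proves (5.7). Gronwall's inequality gives $m(1)=\{1+O(\delta^2)\}m(0)+O(\gamma)$.

*Step 5: removing the smoothing.* We have $H(t)=E\bar G(t+\delta\Lambda)$, where the expectation is over a standard logistic variable $\Lambda$. By Lemma 3(a), $H=\{1+O(\sqrt\delta)\}\bar G$ on $\mathcal E$, outside a negligible event.

At $\theta=0$, the variable $G\{U(w)\}$ is uniform given the data. Both $\int_0^1\psi$ and $\int_0^\infty\psi$ equal $1+O(\delta)$. With (5.5), this gives

$$m(0)=\{1+O(\sqrt\delta)\}\min(\beta,1)+O(\gamma),$$

and the same formula follows for $m(1)$. Finally,

$$\psi(\delta^{-\delta}x)-2\delta\psi(x)\le1\{x\le1\}\le(1+\delta)\psi(\delta^\delta x),$$

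and $\delta^{\pm\delta}=1+O(\sqrt\delta)$. This proves the assertion with $H$ in place of $G$, and hence for $G$. □

5.4. *Proofs of the theorems.*

PROOF OF THEOREM 1. Fix a set $J$ with $|J|\le6\ell$ and condition on $(Y_j)_{j\in J}$. We apply Sections 5.2 and 5.3 with

$$I=J^c,\qquad v=\Delta+\sum_{j\in J}Y_j,$$

and write $\mathcal E^J=\mathcal E(I,v)$. Put $U_*(w)=w'Aw+2u'w$ for $w\in R^N$. When $w_J=\mathbf 1$, the difference $U_*(w)-U(w_I)$ does not depend on $w_I$. In Steps 1–3 we work on $\mathcal E^J$, outside a conditionally negligible event.

*Step 1: the centering terms.* Put $\Theta=\tau+\|A\|1\{J\ne\emptyset\}$. For any fixed bounded vector $w$,

$$|Aw|\le C\sqrt\ell\,\Theta.\tag{5.14}$$

Indeed, the columns in $J$ contribute at most $C|J|^{1/2}\|A\|$, and Lemma 2(b) handles $A_I$. For the block on $J\times I$, apply the scalar bound of Lemma 1(b) along each direction of a $1/2$-net of the unit sphere in $R^J$. The net needs at most $5^{|J|}$ points.

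By translation invariance, we may compute the $f_{il}$ from the centered data $X_i-\mu_{k(i)}$. Let $\varphi_l=(a_if_{il})_{i\le N}$, and let $a^{(l)}$ be $a$ with its coordinates outside $\mathcal N_l$ set to zero. The definitions give

$$T_a-|\Delta|^2=U_*(\mathbf 1)+2\sum_ia_i^2f_{i,k(i)}.\tag{5.15}$$

Hence $\hat P=P_g(W\ge0)$, where

$$W=U_*(g)-U_*(\mathbf 1)-2\sum_{l=1}^2(g'\varphi_l)(g'a^{(l)})+2\sum_i(g_i^2-1)a_i^2f_{i,k(i)}.$$

Let $w^{(l)}_j=1\{j\in\mathcal N_l\}/(n_la_j)$. Then

$$a_i\rho_{il}=n_l(Aw^{(l)})_i,\qquad\bar\rho_{kl}=n_kn_l\,w^{(k)\prime}Aw^{(l)}.$$

By (5.14),

$$|\varphi_l|\le C\sqrt\ell\,\Theta,\qquad\|\hat A-A\|_F\le C\sqrt{\ell/n}\,\Theta.\tag{5.16}$$

Let $e_l$ be the unit vector obtained from $a^{(l)}$ by setting its coordinates in $J$ to zero and normalizing. Put $\zeta_l=e_l'g$ and $g^\perp=g-\zeta_1e_1-\zeta_2e_2$. Then $\zeta$ and $g^\perp$ are independent, and

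$$U_*(g)-U_*(g^\perp)=\sum_l\zeta_le_l'\{A(g+g^\perp)+2u\}.$$

The vectors $\sqrt n\,e_l$ have bounded coordinates, so $|Ae_l|\le C\sqrt{\ell/n}\,\Theta$. By Lemma 2(b),

$$|e_l'u|=|e_l'y-\mathbf 1_J'Ae_l|\le C\ell n^{-1/2}\Theta.$$

Also, $|g'a^{(l)}|\le Cn^{-1/2}(1+|\zeta|)$ outside a negligible set of $g$. Combining these bounds with (5.1), (5.3) and (5.16), we obtain

$$P_g\big[|W-\{U_*(g^\perp)-U_*(\mathbf 1)\}|>\delta^2\Theta(1+|\zeta|)\big]\le\delta\gamma.\tag{5.17}$$

The same calculation with $A_I$ and $y$ gives

$$P_g\{|U(g)-U(g^\perp)|>\epsilon(1+|\zeta|)\}\le\delta\gamma.\tag{5.18}$$

*Step 2: the case $J=\emptyset$.* Apply Lemma 3(b) with $W_0=U(g^\perp)$ and $W_2=W+U(\mathbf 1)$. Since $\bar G$ is continuous,

$$\hat P+\gamma=\{1+O(\sqrt\delta)\}\bar G\{U(\mathbf 1)\}.$$

As $\gamma\le\delta\alpha$, Lemma 4 yields

$$P(\mathcal E^\emptyset,\ \hat P\le\alpha)=\alpha\{1+O(\sqrt\delta)\}.\tag{5.19}$$

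*Step 3: the case $J\ne\emptyset$.* Let $A^\perp$ be the matrix of the quadratic polynomial $g\mapsto U_*(g^\perp)$, and put $\lambda=\lambda_{\max}(A^\perp)\ge0$. The bound on $Ae_l$ gives $\|A-A^\perp\|\le\Theta/4$.

We use the block argument behind Hoffman's (1970) bound on the chromatic number. The matrix $\lambda I_N-A^\perp$ is positive semidefinite, so its norm is at most the sum of the norms of its two diagonal blocks. Its block on $J$ has trace $|J|\lambda$. Its block on $I$ has norm at most $\lambda+\tau$, by Lemma 2(c). It follows that

$$\|A^\perp\|\le|J|\lambda+\tau,\qquad\text{and hence}\qquad2\delta^2\Theta\le|J|\lambda+\tau.$$

Restricting (5.17) to $|\zeta|\le1$ and applying (5.4), we find

$$\hat P+\gamma\ge e^{-C|J|}P_g\{U_*(g^\perp)>U_*(\mathbf 1)+\tau\}.$$

The function $U_*(g^\perp)$ is affine in each $g_j$, $j\in J$. If an affine inequality holds at $g_j=1$, it holds on a half-line of Gaussian measure at least $\Phi(-1)$. Setting these coordinates to 1 in turn gives

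$$\hat P+\gamma\ge e^{-C|J|}P_g\{U(g^\perp)>U(\mathbf 1)+\tau\}.$$

By (5.18) and Lemma 3, $G\{U(\mathbf 1)\}\le e^{C|J|}(\hat P+\gamma)$. Lemma 4 now shows that, for every value of the conditioning variables,

$$P\{\mathcal E^J,\ \hat P\le\alpha\mid(Y_j)_{j\in J}\}\le e^{C|J|}\alpha.\tag{5.20}$$

*Step 4: summation.* Start from $J=\emptyset$. As long as $\mathcal E^J$ fails, add a large set to $J$ and update $I$ and $v$.

Fix a sequence of $k$ disjoint sets of size one or two. The event that each is large at its turn depends only on the observations in their union. By (5.5) and successive conditioning, the probabilities of these events sum to at most $(C\delta^2)^k$ over all such sequences.

Put $k_0=\lceil2\ell\rceil$. Either the procedure makes $k_0$ additions, or it stops earlier at a set $J$ for which $\mathcal E^J$ holds. By (5.20),

$$P\{(\mathcal E^\emptyset)^c,\ \hat P\le\alpha\}\le(C\delta^2)^{k_0}+\sum_{1\le k<k_0}(C\delta^2)^ke^{2Ck}\alpha\le\gamma+C'\delta^2\alpha.$$

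Adding (5.19) proves the theorem, since $\sqrt\delta=\eta^{1/20}$. □

PROOF OF THEOREM 2. (a) Put $\tilde X_i=X_i-\mu_{k(i)}$. By (5.15),

$$T_a-|\Delta|^2=2\sum_{i<j}\Big\{a_ia_j+O\Big(\frac{B^2}{n\nu_i\nu_j}\Big)\Big\}\tilde X_i'\tilde X_j+2\sum_ia_i\Delta'\tilde X_i,\tag{5.21}$$

with nonrandom coefficients and an absolute implied constant. The summands are centered and uncorrelated, so $T_a$ is unbiased.

Let $b_i$ be the ratio of $a_i$ to the corresponding equal weight. By (2.2), the $b_i$ have mean 1 and mean square $1+O(1/s)$ in each sample. So the averages of $(b_i-1)^2$ over each sample, and of $(b_ib_j-1)^2$ over each pair of samples, are $O(1/s)$. Also, $B^4/n^2=O(1/s)$. Subtracting the expansion (5.21) for $T_n$ proves the claim.

(b) Take $\alpha=1/2$ and $J=\emptyset$. Then $\eta\to0$ and $\ell\to\infty$. Moreover,

$$\operatorname{Var}(T_n)\sim2\operatorname{tr}(\Psi^2)+4|\Delta|_\Psi^2,$$

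so $\tau^2=o\{\operatorname{Var}(T_n)\}$. By (5.5), Lemma 2(b) and (5.16), both $\|\hat A\|$ and $\|\hat A-A\|_F$ are $o_p\{\sqrt{\operatorname{Var}(T_n)}\}$.

The quantity $2\|A\|_F^2+4|u|^2$ is a sum of five one- or two-sample $U$-statistics with nonnegative kernels. By (5.2), each kernel has $L^{3/2}$ norm at most $C$ times its mean. Write each statistic as an average of means of at least $\lfloor n/2\rfloor$ independent terms. The von Bahr–Esseen inequality then bounds its relative $L^{3/2}$ error by $Cn^{-1/3}$. Hence

$$(2\|\hat A\|_F^2+4|u|^2)/\operatorname{Var}(T_n)\to1\quad\text{in probability}.$$

The numerator is the conditional variance of $g'\hat Ag+2u'g$. Since $\|\hat A\|$ is of smaller order than the standard deviation, all higher standardized cumulants vanish. This proves the formula for $\hat P$. By Theorem 1, $\hat P$ is asymptotically uniform, and the normal limit follows.

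(c) The matrix $\hat A$ does not depend on the means, so we may use Lemma 2(b) and (5.16) with $v=0$. By (5.3), with probability at least $1-C\delta^2$, we have $P_g(g'\hat Ag\ge C\ell\tau)\le\alpha$.

The assumed lower bound makes $|\Delta|^2$ at least twice this threshold. By (5.21),

$$\operatorname{Var}(T_a)\le C\{\operatorname{tr}(\Psi^2)+\|\Psi\||\Delta|^2\}\le C|\Delta|^4/\ell.$$

Chebyshev's inequality completes the proof. □

PROOF OF THEOREM 3. (a) Here $\ell\asymp n^{1/3}$. Let $\bar X_1,\bar X_2$ be the sample means, and put $Z=n(\bar X_1-\bar X_2)/\sqrt N$. Then $Z$ is a standardized sum of $N$ independent copies of the two-point variable. By Hoeffding's inequality, we may discard probability $o(\alpha)$ and assume that both sample means are $O(\sqrt{\ell/n})$.

Let $\hat y_i=a_i(X_i-\bar X_{k(i)})$. The two-point variable satisfies $X^2=1+\kappa X$, so

$$n^2|\hat y|^2=N\{1+\kappa Z/\sqrt N+O(\ell/n)\}.$$

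When computed from the residuals, all the $f_{il}$ are $O(1/n)$. Hence

$$T_n=(\bar X_1-\bar X_2)^2-|\hat y|^2+O(n^{-2}),\qquad\hat A_{ij}=\hat y_i\hat y_j+O(n^{-3})\quad(i\ne j).$$

By (5.3), $g'\hat Ag=(\hat y'g)^2-|\hat y|^2+o(1/n)$ outside $P_g$-probability $o(\alpha)$. Thus, with uniform remainders,

$$\hat p=P_g\{g_1^2>Z^2-\kappa Z^3/\sqrt N+o(1)\}+o(\alpha).$$

The rejection event therefore lies between two events of the form $\{Z>z_+\}\cup\{-Z>z_-\}$, where $z_\pm>0$ and $z_\pm^2=x^2N^{1/3}\pm\kappa x^3+o(1)$.

For $z\sim xN^{1/6}$, Cramér's theorem [Petrov (1975), Chapter VIII] gives

$$P(\pm Z>z)\sim\{1-\Phi(z)\}e^{\pm\kappa x^3/6}.$$

The two probabilities are thus asymptotic to $(\alpha/2)e^{\mp\kappa x^3/3}$. Adding them proves (a).

(b) With probability at least $cn^{-54}$, the first coordinates $z_1,z_2$ of two specified observations in the first sample both exceed $n^3$, while every other entry has absolute value at most $n$. On this event, for large $n$,

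$$T_n\ge2z_1z_2/n^2-4(z_1+z_2)-4n^3>n^3.$$

For Gaussian data, $T_n\le|\bar X_1-\bar X_2|^2$, and the right side is a fixed multiple of $\chi_n^2/n$. This gives the second bound. □
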